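\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\demo}{\hfill$\circ$}

\title{A Short Proof of Signature Reconstruction\\ from Randomized Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The reconstruction theorem of Glückstad, Muça Cirone and Teichmann states that the solutions of a controlled differential equation determine the signature of its driving path up to order $L$. It applies to vector fields satisfying a linear independence condition indexed by trees, and almost surely to random nested exponentials in hidden dimension $N\ge L-1$. We give a short elementary proof of both cases. The first needs only the coefficients of trees without branching. The second needs no trees: we test one choice of weights, a cyclic shift, and conclude by analyticity. The proof avoids an incorrect scaling identity in the original argument. For $N\ge L$ it also covers randomized signatures of depth one with any non-polynomial analytic activation.
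\end{abstract}

\tableofcontents

\section{Introduction}
Smooth vector fields $V_1,\dots,V_d$ on $\R^N$ turn a path $X:[0,T]\to\R^d$ into features through the controlled differential equation (CDE)
\begin{equation}\label{eq:cde}
Y^y_t=y+\sum_{i=1}^d\int_0^tV_i(Y^y_s)\,dX^i_s .
\end{equation}
When the $V_i$ are neural networks with random weights, the family $(Y^y)_{y\in\R^N}$ is called a \emph{randomized signature} of $X$; see \cite{CGGOT} for the origin of the idea. How much of the ordinary signature of $X$ does this family retain?

Following a conjecture and a sketch in \cite{AGTZ}, this question was taken up in \cite{GMT}. Theorem 4.1 there states that $(Y^y)_y$ determines the signature up to order $L$ if, for each $m\le L$, the tree-like vector fields of order $m$ are linearly independent. Its application is that reconstruction up to order $L$ is almost surely possible for $V_i(x)=\exp(A_i\exp(D_ix))$ when $N\ge L-1$. For $d\ge2$, the number of recovered components is thus exponential in $N$. Most of the work in that paper lies in the application. Iterated vector fields are expanded into trees, each tree is expanded over coordinate directions on its edges, and the resulting summands are compared using algebraic independence of the weights. We prove both reconstruction statements without this analysis.

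Section \ref{sec:indep} establishes linear independence of the iterated vector fields. Under the tree hypothesis we read off one coefficient for each word. For nested exponentials we take every $A_i$ to be the cyclic shift, so that each coordinate is driven by the next one. A composition of $N+1$ vector fields can then travel around the cycle in exactly one way, and the term which does so identifies the word. The intermediate assertion of \cite{GMT} that nested exponentials satisfy the tree hypothesis is bypassed: it is neither used nor proved here.

Section \ref{sec:rec} deduces reconstruction. The theorem in \cite{GMT} is stated for the trajectories $(Y^y)_y$, whereas its proof uses solutions of the equation with vector fields $rV_i$ for small $r$. The identity given there to link these two kinds of data is incorrect (Remark \ref{rmk:data}). We therefore prove reconstruction from each kind separately, using only terminal values in the scaled case.

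Several ingredients have earlier sources. Recovering the signature from an expansion in $r$ is the method of \cite{GMT}. Tree expansions, and the use of triangular systems to isolate one term of such an expansion, belong to Butcher's theory; see \cite[Chapter III]{HLW}. Our cyclic system is a triangular chain closed into a loop, which saves one dimension. Passing from one good parameter to almost all parameters by analyticity is standard, and was applied to random neural vector fields in \cite[Theorem 5.1]{CLT}. The argument for trajectories is an elementary first-order counterpart of the rank criterion for rough drivers in \cite[Theorem 6]{BD}.

\section{Setting}
\subsection{Signatures}
Let $X:[0,T]\to\R^d$ be Lipschitz, and let $\W_m$ be the set of words of length $m$ in the letters $1,\dots,d$. The signature components of order $m$ are
\[
S^w_{s,t}=\int_{s\le t_1\le\dots\le t_m\le t}dX^{w_1}_{t_1}\cdots dX^{w_m}_{t_m},\qquad w\in\W_m .
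\]
The vector fields are regarded as known. We say that some data \emph{determine} a quantity if any two drivers with the same data give it the same value. Any two continuous paths of bounded variation become Lipschitz under a common time change, so our results cover such paths too.

\subsection{Taylor expansions}
A vector field acts on functions by $V_i\phi=D\phi\,V_i$. Put $V_w=V_{w_1}\cdots V_{w_m}$, let $\pi_k(x)=x_k$, and define the \emph{iterated vector fields}
\[
F_w=(V_w\pi_1,\dots,V_w\pi_N):\R^N\to\R^N .
\]
Thus $F_\emptyset=\mathrm{id}$, $F_i=V_i$ and $F_{iw}=DF_w\,V_i$. Write $Y^{y,r}$ for the solution of \eqref{eq:cde} with each $V_i$ replaced by $rV_i$. We need the following classical expansion (cf.\ \cite{BZ}).

\begin{lemma}\label{lem:taylor}
Fix $y$ and $m$. For all sufficiently small $r>0$ the solution $Y^{y,r}$ exists on $[0,T]$, and
\[
Y^{y,r}_T=y+\sum_{k=1}^m r^k\sum_{w\in\W_k}S^w_{0,T}\,F_w(y)+O(r^{m+1}).
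\]
\end{lemma}
\begin{proof}
In the closed unit ball around $y$ the solution has speed $O(r)$, so for small $r$ it stays there until time $T$. The chain rule gives
\[
F_w(Y^{y,r}_t)=F_w(y)+r\sum_{i=1}^d\int_0^tF_{iw}(Y^{y,r}_s)\,dX^i_s .
\]
Start with $w=\emptyset$ and substitute this identity into itself $m$ times. The remainder is $r^{m+1}$ times a finite sum of iterated integrals whose integrands are bounded on the ball.
\end{proof}

\subsection{Randomized signatures of depth two}
\emph{Nested exponentials} are the vector fields
\begin{equation}\label{eq:nested}
V_i(x)=\exp(A_i\exp(D_ix)),\qquad i=1,\dots,d,
\end{equation}
where $A_i,D_i\in\R^{N\times N}$, the $D_i$ are diagonal, and $\exp$ acts on each coordinate. Let $\theta$ list the entries of the $A_i$ and the diagonal entries of the $D_i$. We call the fields \emph{random} if $\theta$ has a Lebesgue density, as it does when its entries are independent and have densities.

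\section{Linear independence of iterated vector fields}\label{sec:indep}
Reconstruction will follow from the property
\begin{equation*}
(F_w)_{w\in\W_m}\ \text{ is linearly independent over }\R. \tag{$I_m$}
\end{equation*}
Applying $V_1$ to a non-trivial relation of order $m$ gives one of order $m+1$. Hence
\begin{equation}\label{eq:down}
(I_L)\ \text{ implies }\ (I_m)\ \text{ for all } m\le L .
\end{equation}
We also recall that $M$ linearly independent real functions $f_1,\dots,f_M$ on a set admit $M$ points $p_b$ with $\det(f_a(p_b))\ne0$. Indeed, no non-zero vector is orthogonal to all the vectors $(f_1(p),\dots,f_M(p))$, so these span $\R^M$.

\subsection{Tree-like vector fields}
A \emph{tree} is a finite rooted tree whose vertices carry letters, taken up to isomorphism. Its \emph{order} is the number of vertices. If the root of $\tau$ has letter $i$ and subtrees $\tau_1,\dots,\tau_k$, the \emph{tree-like vector field} of $\tau$ is
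\[
V_\tau=D^kV_i\,[V_{\tau_1},\dots,V_{\tau_k}],
\]
with $V_\tau=V_i$ when $k=0$. These are the fields of \cite[Definition 3.2]{GMT}. Isomorphic trees always give the same field and are counted once.

\begin{prop}\label{prop:trees}
If the tree-like vector fields of order $m$ are linearly independent, then $(I_m)$ holds.
\end{prop}
\begin{proof}
By the product rule, $DV_\tau\,V_i$ is the sum of the fields obtained by attaching a leaf with letter $i$ to each vertex of $\tau$ in turn. So $F_w$ is a sum of tree-like vector fields, one for each way of growing a tree from the root $w_m$ by successively attaching $w_{m-1},\dots,w_1$. Exactly one way produces a \emph{ladder}, that is, a tree without branching, and this ladder spells $w$ from leaf to root. In a relation $\sum_wc_wF_w=0$, the ladder spelling $w$ therefore has coefficient $c_w$. Hence $c_w=0$.
\end{proof}

\subsection{Cyclic vector fields}
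Given smooth functions $g_1,\dots,g_d:\R\to\R$, consider
\begin{equation}\label{eq:cyclic}
V_i(x)=\big(g_i(x_2),\dots,g_i(x_N),g_i(x_1)\big).
\end{equation}
Let $\E$ be the linear span of the functions $g_j^{(n)}(x_1)\,h(x_2,\dots,x_N)$ with $1\le j\le d$, $n\ge0$ and $h$ smooth. For $N=1$ we have $V_i=g_i$, and $h$ is a constant.

\begin{lemma}\label{lem:cycle}
Fix letters $i_1,\dots,i_{N+1}$ and put $\phi_k=V_{i_k}\cdots V_{i_1}\pi_N$. Then
\[
\partial_N\phi_N=\prod_{k=1}^Ng'_{i_k}(x_k)
\qquad\text{and}\qquad
\phi_{N+1}\in g_{i_{N+1}}(x_1)\prod_{k=1}^Ng'_{i_k}(x_k)+\E .
\]
\end{lemma}
\begin{proof}
Write $V_i=g_i(x_1)\partial_N+U_i$, where $U_i=\sum_{l<N}g_i(x_{l+1})\partial_l$ maps $\E$ into itself. We claim that for $1\le k\le N$ the function $\phi_k$ lies in $\E$, depends only on $x_1,\dots,x_k$, and satisfies $\partial_k\phi_k=\prod_{l\le k}g'_{i_l}(x_l)$. This holds for $\phi_1=g_{i_1}(x_1)$. If it holds for some $k<N$, then $\partial_N\phi_k=0$, so
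\[
\phi_{k+1}=U_{i_{k+1}}\phi_k=\sum_{l\le k}g_{i_{k+1}}(x_{l+1})\,\partial_l\phi_k .
\]
Only the term $l=k$ involves $x_{k+1}$, and the claim follows for $k+1$. Finally, $\phi_{N+1}=g_{i_{N+1}}(x_1)\partial_N\phi_N+U_{i_{N+1}}\phi_N$, and the last term lies in $\E$.
\end{proof}

\subsection{Nested exponentials}
\begin{prop}\label{prop:nested}
Random nested exponentials satisfy $(I_{N+1})$ almost surely. In fact, the scalar functions $V_w\pi_N$, $w\in\W_{N+1}$, are almost surely linearly independent.
\end{prop}
\begin{proof}
First take $A_ix=(x_2,\dots,x_N,x_1)$ and $D_i=i\cdot\mathrm{Id}$ for $i=1,\dots,d$. This gives \eqref{eq:cyclic} with $g_i(s)=\exp(z^i)$, where $z=e^s$. We have
\[
g_j'=jz^j\exp(z^j),\qquad g_ig_j'=jz^j\exp(z^i+z^j),\qquad g_j^{(n)}\in\R[z]\exp(z^j).
\]
The functions $z^l\exp q(z)$, with $l\ge0$ and $q$ a polynomial without constant term, are linearly independent, because the ratio of any two tends to $0$ or $\infty$ as $z\to\infty$. So the $g_j'$ are independent, and the $d^2$ products $g_ig_j'$ are independent modulo the span of all the $g_j^{(n)}$.

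Suppose that $\sum c_{i_1\dots i_{N+1}}V_{i_{N+1}}\cdots V_{i_1}\pi_N=0$. Apply Lemma \ref{lem:cycle}, fix $x_2,\dots,x_N$, and take the coefficient of $g_i(x_1)g_j'(x_1)$. This yields
\[
\sum_{i_2,\dots,i_N}c_{j\,i_2\dots i_N\,i}\;g'_{i_2}(x_2)\cdots g'_{i_N}(x_N)=0
\]
for all $i,j$ and all $x_2,\dots,x_N$. Using the independence of $g_1',\dots,g_d'$ in one variable after another, we find that every coefficient vanishes.

For these weights there are therefore points $y_b$, $1\le b\le d^{N+1}$, with $\det\big(V_w\pi_N(y_b)\big)_{w,b}\ne0$. Keep the points fixed and vary $\theta$. The determinant is a real analytic function of $\theta$ on the whole parameter space and is not identically zero. The zero set of such a function has Lebesgue measure zero (see, e.g., \cite{Mit}), so the determinant is almost surely non-zero.
\end{proof}

The next two remarks are not needed for the main theorem.

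\begin{rmk}[Depth one]\label{rmk:depthone}
Let $\sigma:\R\to\R$ be real analytic and not a polynomial, for instance $\tanh$. Then the fields $V_i(x)=\sigma(A_ix+b_i)$ satisfy $(I_N)$ for almost all weights, with or without the biases. To see this, take $A_j$ to be $j$ times the cyclic shift and $b_j=0$, which gives \eqref{eq:cyclic} with $g_j(s)=\sigma(js)$. A relation $\sum_jc_jg_j'=0$ implies $\sum_jc_jj^n=0$ for the infinitely many $n\ge1$ with $\sigma^{(n)}(0)\ne0$, so it is trivial. The first formula of Lemma \ref{lem:cycle} now shows that the $V_w\pi_N$, $w\in\W_N$, are independent, and the determinant argument applies. This is consistent with \cite[Remark 3.10]{GMT}, whose relations concern individual summands of tree-like vector fields.\demo
\end{rmk}

\begin{rmk}[Algebraically independent weights]\label{rmk:alg}
The conclusion of Proposition \ref{prop:nested} holds for every $\theta$ whose entries are algebraically independent over $\mathbb Q$, the deterministic setting of \cite{GMT}. Put $\delta_{ij}=(D_i)_{jj}$, $u_{ij}=\exp(\delta_{ij}x_j)$ and $f_{ik}=\pi_k\circ V_i$. Since $\partial_ju_{ij}=\delta_{ij}u_{ij}$ and $\partial_jf_{ik}=(A_i)_{kj}\delta_{ij}u_{ij}f_{ik}$, the $V_w\pi_N$ are polynomials in $u,f$ with coefficients in $\mathbb Z[\theta]$. Their coefficient matrix has rank $d^{N+1}$ at the cyclic weights. Some minor of that size is thus a non-zero integer polynomial, and does not vanish at $\theta$.

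It remains to see that at $\theta$ the monomials $u^\alpha f^\beta$ are independent functions. Each is the exponential of
\[
\sum_{i,j}\alpha_{ij}\delta_{ij}x_j+\sum_{i,j,k}\beta_{ik}(A_i)_{kj}u_{ij}.
\]
The $\delta_{ij}$ are rationally independent and the $A_i$ are invertible, so distinct monomials have exponents with non-constant difference. For finitely many monomials this persists on a generic line. We conclude by the theorem of \cite{Borel}: if $h_1,\dots,h_n$ are entire functions of one variable with non-constant pairwise differences, then $e^{h_1},\dots,e^{h_n}$ are linearly independent.\demo
\end{rmk}

\section{Signature reconstruction}\label{sec:rec}
\subsection{Reconstruction on $\R^N$}
Call the CDE \emph{complete} if \eqref{eq:cde} has a solution on $[0,T]$ for every initial value and every Lipschitz driver. This holds under the assumption of bounded derivatives made in \cite[Section 1]{GMT}. Nested exponentials can blow up, so we also allow incomplete analytic equations.

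\begin{thm}[Signature reconstruction]\label{thm:main}
Let $d,N,L\ge1$, and assume one of the following:
\begin{itemize}
\item[\textup{(a)}] $V_1,\dots,V_d$ are smooth and their tree-like vector fields of order $L$ are linearly independent;
\item[\textup{(b)}] $V_1,\dots,V_d$ are random nested exponentials and $N\ge L-1$.
\end{itemize}
Then the following hold, in case \textup{(b)} on an event of probability one that does not depend on $X$.
\begin{itemize}
\item[\textup{(i)}] If the CDE is complete, the trajectories $(Y^y)_{y\in\R^N}$ determine $X-X_0$, and hence the signature components $S^w_{s,t}$ of every order. If the $V_i$ are real analytic, as in \textup{(b)}, completeness is not needed: any non-empty open set of initial values whose solutions exist on $[0,T]$ suffices.
\item[\textup{(ii)}] There is a finite set of initial values $y$, not depending on $X$, such that the terminal values $Y^{y,r}_T$ for small $r>0$ determine $S^w_{0,T}$ for all $|w|\le L$.
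\end{itemize}
\end{thm}
\begin{proof}
By Proposition \ref{prop:trees} or \ref{prop:nested}, together with \eqref{eq:down}, property $(I_m)$ holds for all $m\le L$.

(i) At each time $t$ where $X$ is differentiable, \eqref{eq:cde} gives
\[
\dot Y^y_t=\sum_{i=1}^d\dot X^i_t\,V_i(Y^y_t)
\]
for every observed initial value $y$. So the data determine the vector field $\sum_i\dot X^i_tV_i$ on the set $\Omega_t$ of observed positions $Y^y_t$. The map $y\mapsto Y^y_t$ is inverted by solving the CDE with the reversed driver. Hence $\Omega_t=\R^N$ in the complete case, and $\Omega_t$ is non-empty and open in the analytic case. In both cases $(I_1)$ shows that the $V_i$ are linearly independent on $\Omega_t$. This determines $\dot X_t$ for almost every $t$, and therefore $X-X_0$.

(ii) Let $m\le L$, and suppose that the components of order less than $m$ are known. By Lemma \ref{lem:taylor}, the data determine
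\[
\sum_{w\in\W_m}S^w_{0,T}F_w(y)=\lim_{r\downarrow0}r^{-m}\Big(Y^{y,r}_T-y-\sum_{1\le|w|<m}r^{|w|}S^w_{0,T}F_w(y)\Big).
\]
Regard the $F_w$ as real functions of a point and a coordinate index. By $(I_m)$, evaluation at $d^m$ suitable pairs gives an invertible linear system for the components of order $m$.
\end{proof}

Only $(I_L)$ was used. By Remark \ref{rmk:depthone}, the theorem therefore also holds almost surely for random fields of depth one with a non-polynomial analytic activation, provided that $N\ge L$.

\begin{rmk}[The data and the hypotheses]\label{rmk:data}
The proof in \cite{GMT} uses the identity $Y^{y,r}=rY^{y/r}$. This fails already for linear vector fields, where the right-hand side does not depend on $r$. Moreover, under (a) the unscaled terminal values $(Y^y_T)_y$ alone need not determine even the first order. For $d=1$ and $V_1(x_1,x_2)=(-x_2,x_1)$, the tree hypothesis holds at orders one and two. Yet the drivers $X_t=0$ and $X_t=2\pi t/T$ both give $Y^y_T=y$ for all $y$. Terminal values do suffice after adding one constant coordinate, because (ii) is a statement about the terminal values for the fields $(r,x)\mapsto(0,rV_i(x))$ on $\R^{1+N}$.

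For general smooth fields, completeness in (i) cannot be weakened to existence for the given driver. Take $N=1$, $V_1(x)=-x^3$, and $V_2\ne0$ supported in $[2,3]$. If $X_t=(t,0)$ on $[0,1]$, every solution lies in $(-1,1)$ at time $1$, and a subsequent motion of $X^2$ alone has no effect.\demo
\end{rmk}

\subsection{Reconstruction on Lie groups}
The proofs of Proposition \ref{prop:trees} and Theorem \ref{thm:main}(ii) apply to vector fields on any open subset of $\R^N$, since $Y^{y,r}$ stays near $y$ for small $r$. So (ii) holds on any smooth manifold whenever the tree-like vector fields of order $L$, formed in some chart, are linearly independent there. For Lie groups this gives \cite[Theorem 4.2]{GMT}, with its hypothesis read in a chart.

\section{Further perspectives}
We leave three questions open.
\begin{itemize}
\item \textbf{The optimal order.} For $N=1$ and $d\ge3$, property $(I_3)$ always fails \cite[Remark 3.7]{GMT}, so Proposition \ref{prop:nested} is sharp in that case. What is the largest order for general $N$?
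\item \textbf{Trees for nested exponentials.} Are all their tree-like vector fields of order $N+1$ independent, as asserted in \cite[Section 3.3.2]{GMT}? The argument there requires independence of the scalar summands with distinct edge directions. For $d=1$, however, both trees of order three give multiples of $f_{1j_0}f_{1j_1}f_{1j_2}u_{1j_1}u_{1j_2}$, in the notation of Remark \ref{rmk:alg}. Theorem \ref{thm:main} does not depend on the answer.
\item \textbf{Unscaled terminal values.} The rotation in Remark \ref{rmk:data} is not a random neural vector field. It does not decide the conjecture of \cite{AGTZ}, which concerns $(Y^y_T)_y$ for such fields.
\end{itemize}

\end{document}
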